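# A Short Proof for the Relaxed Kalmanson TSP and the Four Point Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Deineko, Klinz and Woeginger classified the symmetric travelling salesman problem (TSP) under four-point conditions, leaving one condition open. Their central theorem says that for a Relaxed Kalmanson matrix some optimal tour has a recursive structure and can be found in $O(n^4)$ time. We give a short, self-contained proof. It uses a single exchange argument and then splits the resulting path at its first arc. Standard matrix searching lowers the running time to $O(n^3)$. We also derive the other cases settled in their classification, using classical theorems of Demidenko, Kalmanson and Van der Veen.

## 1 Introduction.

An instance of the symmetric TSP is a symmetric $n\times n$ matrix $(c_{ij})$. A *tour* is a cyclic permutation $\tau$ of the cities $1,\dots,n$, and the task is to minimize its length $c(\tau)=\sum_i c_{i\tau(i)}$. The problem is NP-hard [9], but many restrictions on the matrix make it tractable; see the surveys [2, 10].

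Four cities $i<j<k<l$ can be paired in three ways, with lengths
$$\mathcal A=c_{ij}+c_{kl},\qquad \mathcal B=c_{ik}+c_{jl},\qquad \mathcal C=c_{il}+c_{jk}.$$
A *four-point condition* is an inequality between two of these sums, imposed on all such quadruples. The classical cases of Supnick [13], Kalmanson [11], Demidenko [8] and Van der Veen [14] arise from conditions of this kind.

Deineko, Klinz and Woeginger [5] examined all six conditions and all pairs of them. They determined the complexity in every case except $\mathcal B\le\mathcal C$. The one polynomial case that is not covered by older results is $\mathcal B\ge\mathcal C$, which defines the *Relaxed Kalmanson matrices* (RK-matrices). Their main theorem is the following (Propositions 4.1–4.4 of [5]; the $\mathcal N$-structure is defined in Section 3.2).

**Theorem 1.1.** *For an RK-matrix, some optimal tour consists of the edge $(1,n)$ and a path from $1$ to $n$ with the $\mathcal N$-structure. Such a tour can be found in $O(n^4)$ time.*

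The proof in [5] uses three tour-improvement procedures. The first removes certain crossings, and the second creates the edge $(1,n)$. The third locates the smallest valley inside the path and the largest peak before it, and moves missing cities between them one at a time. It calls the second procedure whenever the peak changes, and it needs a convergence argument. The algorithm then evaluates two interlocking recursions.

In the proof below, the tour is chosen once by a tie-breaking rule and is never modified. We split its path at the first arc, with no reference to peaks or valleys. The split follows from one observation: a path that gets from above a city to below it, without visiting it, has an arc jumping down over it. This replaces the second and third procedures, and one recursion suffices.

The $\mathcal N$-permutations and the exchange in Proposition 3.1 come from [5]. Our recursion is essentially the second of the two given there. Breaking ties by a potential is standard: for example, Çela, Deineko and Woeginger [3] use a potential to exclude pairs of arcs for Demidenko matrices, and deduce the shape of optimal paths from that. Our contribution is the direct argument for Proposition 3.2. The classification was later completed in the journal paper [4]. Its full text was not available to us, so our comparisons are with [5], and the supplements in Sections 3.2 and 4 may overlap with [4].

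**Outline of the paper.** Section 2 states the classification. Section 3 proves Theorem 1.1 without using any cited result, and then improves the running time. Section 4 treats the remaining entries of the classification and is not needed for Theorem 1.1.

**Notations.** We assume $n\ge5$ and count arithmetic operations and comparisons at unit cost. We write $[p,q]=\{p,\dots,q\}$. An arc $(x,y)$ of a tour or path is *increasing* if $x<y$ and *decreasing* otherwise. An *edge* is an arc without its orientation. Subpaths follow the orientation. Two arcs *cross* if their edges are $(i,k)$ and $(j,l)$ with $i<j<k<l$. A city is a *peak* if both its neighbors are smaller, and a *valley* if both are larger.

The *2-opt move* on two arcs $(x,x')$ and $(y,y')$ of a tour, with four distinct ends, replaces them by the edges $(x,y)$ and $(x',y')$. The result is again a tour.

## 2 Four-point conditions: classification.

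Table 1 shows the classification. An entry $O(1)$ means that a list of at most two tours, depending only on $n$, always contains an optimal tour.

| | $\mathcal A\le\mathcal B$ | $\mathcal A\ge\mathcal B$ | $\mathcal A\le\mathcal C$ | $\mathcal A\ge\mathcal C$ | $\mathcal B\le\mathcal C$ | $\mathcal B\ge\mathcal C$ |
|---|---|---|---|---|---|---|
| $\mathcal A\le\mathcal B$ | $O(n^2)$, §2.1 | $O(1)$, §4.5 | $O(n^2)$, §2.1 | $O(1)$, §2.2 | $O(1)$, §4.3 | $O(1)$, §2.2 |
| $\mathcal A\ge\mathcal B$ | | NP-hard, §4.6 | $O(1)$, §4.3 | NP-hard, §4.6 | $O(n)$, §2.3 | $O(1)$, §4.2 |
| $\mathcal A\le\mathcal C$ | | | $O(n^2)$, §2.1 | $O(1)$, §4.5 | $O(1)$, §4.3 | $O(1)$, §2.2 |
| $\mathcal A\ge\mathcal C$ | | | | NP-hard, §4.6 | $O(1)$, §4.4 | $O(1)$, §4.2 |
| $\mathcal B\le\mathcal C$ | | | | | open in [5]; see [4] | $O(n^2)$, §4.1 |
| $\mathcal B\ge\mathcal C$ | | | | | | $O(n^3)$, §3 |

Table 1: The TSP under one or two four-point conditions.

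As in [5], the following three classical results are quoted without proof.

**2.1 $\mathcal A\le\mathcal B$ or $\mathcal A\le\mathcal C$.** Under either condition some optimal tour is *pyramidal*, that is, its edges form two increasing paths from $1$ to $n$ [8, 14]. A shortest pyramidal tour can be found in $O(n^2)$ time [10].

**2.2 $\mathcal A\le\mathcal B$, $\mathcal B\ge\mathcal C$.** The tour $\langle1,2,\dots,n,1\rangle$ is optimal [11].

**2.3 $\mathcal A\ge\mathcal B$, $\mathcal B\le\mathcal C$.** This case is also solved in [11]; see [7] as well. Read cities modulo $n$. For $n=2m+1$, the tour with the edges $(i,i+m)$ is optimal. For $n=2m$, let $G$ consist of the $n$ edges $(i,i+m-1)$. Obtain the tour $T_r$ from $G$ by replacing $(r,r+m-1)$ and $(r-1,r+m)$ with $(r,r+m)$ and $(r-1,r+m-1)$. Then one of $T_1,\dots,T_m$ is optimal. These tours can be compared in $O(n)$ time.

## 3 TSP with Relaxed Kalmanson Matrices.

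**3.1** A tour is an *$\mathcal N$-permutation*, and a path is an *$\mathcal N$-path*, if none of its increasing arcs crosses one of its decreasing arcs. This property passes to subpaths and survives reversal.

We break ties by $\Phi(\tau)=\sum_i i\,\tau(i)$, which is the length of $\tau$ for the matrix with entries $i\cdot j$. That matrix satisfies
$$\mathcal A-\mathcal B=(l-i)(k-j)>0,\qquad \mathcal B-\mathcal C=(j-i)(l-k)>0. \tag{1}$$

**Proposition 3.1.** *For an RK-matrix, an optimal tour with the smallest value of $\Phi$ is an $\mathcal N$-permutation.*

*Proof.* Crossing arcs of opposite directions are either $(i,k),(l,j)$ or $(k,i),(j,l)$, where $i<j<k<l$. In both cases the 2-opt move replaces them by $(i,l)$ and $(j,k)$. This does not increase the length, since $\mathcal B\ge\mathcal C$, and it decreases $\Phi$ by (1). ∎

Let $(x,y)$ be an increasing arc of an $\mathcal N$-path, and let $Q$ be a subpath avoiding $x$ and $y$. Then:

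- **(a)** if $Q$ stays above $x$, it cannot get from above $y$ to below $y$;
- **(b)** if $Q$ stays below $y$, it cannot get from above $x$ to below $x$.

Indeed, the decreasing arc making the jump would cross $(x,y)$.

A *$[p,q]$-path* runs from $p$ to $q$ and visits exactly the cities $[p,q]$; for $p=q$ it is a single city. For $s<p\le q$, an *$(s,p,q)$-path* runs from $s$ to $q$ and visits exactly $\{s\}\cup[p,q]$. Thus for $p<q$, a $[p,q]$-path is a $(p,p+1,q)$-path.

**Proposition 3.2.** *(i) Every $\mathcal N$-permutation uses the edge $(1,n)$.*

*(ii) Let $P$ be an $(s,p,q)$-path with $p<q$ and first arc $(s,k)$. If $P$ is an $\mathcal N$-path, then it consists of this arc, a reversed $[p,k]$-path, and a $(p,k+1,q)$-path.*

*Proof.* (i) Orient the tour as $\langle1,k,\dots,l,1\rangle$ with $k>l$. If $k<n$, the subpath from $n$ to $l$ violates (a) for the arc $(1,k)$.

(ii) At least two cities follow $s$, and the last is $q$, so $k<q$. Let $(t,u)$ be the first arc with $u>k$. By (a) for the arc $(s,k)$, no city below $k$ comes after $u$. Hence the subpath from $k$ to $t$ visits exactly $[p,k]$. If $t\ne p$, then $p<t<k$, and the subpath from $k$ to $p$ violates (b) for the arc $(t,u)$. So $t=p$. ∎

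For example, $\langle1,4,3,2,5,7,6,8\rangle$ splits into $(1,4)$, $\langle4,3,2\rangle$ and $\langle2,5,7,6,8\rangle$.

**Proposition 3.3.** *For an RK-matrix, an optimal tour can be found in $O(n^4)$ time.*

*Proof.* For $s<p\le q$ define $V[s,q,q]=c_{sq}$ and
$$V[s,p,q]=\min_{p\le k<q}\bigl\{c_{sk}+L[p,k]+V[p,k+1,q]\bigr\}\qquad(p<q), \tag{2}$$
where $L[p,k]$ abbreviates $0$ if $k=p$ and $V[p,p+1,k]$ if $k>p$.

Any three pieces of the kinds listed in Proposition 3.2(ii) join to form an $(s,p,q)$-path. By induction on $q-p$, the value $V[s,p,q]$ is therefore the length of some $(s,p,q)$-path. By the same induction and Proposition 3.2(ii), no $(s,p,q)$-path that is an $\mathcal N$-path is shorter. Propositions 3.1 and 3.2(i) now show that $c_{1n}+V[1,2,n]$ is the optimal tour length.

There are $O(n^3)$ values, each computed in $O(n)$ time. The minimizing indices $k$ give the tour. ∎

**3.2** To complete Theorem 1.1, we translate Proposition 3.2 into the language of [5]. Consider a path from its smallest city to its largest, with its cities renumbered $1,\dots,r$ in increasing order. It has the *$\mathcal N$-structure* if it is $\langle1,2,\dots,r\rangle$, or if it is
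$$\langle1,2,\dots,j-1,\ k,\dots,j,\dots,r\rangle,\qquad 1<j<k<r,$$
where the part from $k$ to $j$ is the reverse of a $[j,k]$-path with the $\mathcal N$-structure, and the part from $j$ to $r$ also has the $\mathcal N$-structure. In the second case $j$ is the smallest valley inside the path, and $k$ is a peak.

**Corollary 3.1.** *A path from its smallest city to its largest is an $\mathcal N$-path if and only if it has the $\mathcal N$-structure. For every symmetric matrix, recursion (2) finds a shortest $\mathcal N$-permutation in $O(n^4)$ time.*

*Proof.* Given an $\mathcal N$-path, apply Proposition 3.2(ii) repeatedly to the last piece. If always $k=p$, the path is increasing. Otherwise the first split with $k>p$ gives the displayed form with $j=p$, and induction applies to its two parts.

Conversely, join an arc and two $\mathcal N$-paths as in Proposition 3.2(ii). The only arcs from different pieces that can cross are $(s,k)$ and the first arc of the last piece. Both are increasing, so the result is an $\mathcal N$-path. By induction, all paths with the $\mathcal N$-structure and all paths produced by (2) are $\mathcal N$-paths. Finally, the edge $(1,n)$ crosses nothing, and Proposition 3.2 does not involve the matrix. ∎

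This proves Theorem 1.1. One standard tool now saves a factor of $n$.

**Corollary 3.2.** *For an RK-matrix, an optimal tour can be found in $O(n^3)$ time.*

*Proof.* A matrix $M$ is *Monge* if $M_{rt}+M_{r't'}\le M_{rt'}+M_{r't}$ whenever $r<r'$ and $t<t'$. All row minima of an $a\times b$ Monge matrix can be located in $O(a+b)$ time, given constant-time access to its entries [1].

Process the pairs $p<q$ in order of increasing $q-p$. For a fixed pair, (2) asks for the row minima of a matrix $(c_{sk}+w_k)$ with rows $s<p$, columns $k\in[p,q-1]$, and known values $w_k$. By $\mathcal B\ge\mathcal C$, this matrix is Monge once its columns are reversed. So each pair takes $O(n)$ time. ∎

## 4 The Remaining Special Cases.

**4.1 $\mathcal B=\mathcal C$.** As observed in [5], the length of a tour here depends only on its peaks and valleys.

**Proposition 4.1.** *If $\mathcal B=\mathcal C$, an optimal tour can be found in $O(n^2)$ time.*

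*Proof.* For $i<j$ we have $c_{ij}=c_{in}+c_{1j}-c_{1n}$. This is trivial if $i=1$ or $j=n$, and otherwise it is the condition for $(1,i,j,n)$. If $u_v$ is the number of neighbors of $v$ larger than $v$, then
$$c(\tau)=(4-n)c_{1n}+\sum_{v=2}^{n-1}\bigl(u_vc_{vn}+(2-u_v)c_{1v}\bigr).$$
For $v=2,\dots,n-1$ write an opening bracket, a dot or a closing bracket according as $u_v=2$, $1$ or $0$. Let $d_v$ be the bracket depth after position $v$. Exactly $2+2d_v$ edges leave $[1,v]$. Hence $d_v\ge0$ and $d_{n-1}=0$, so the word is correctly bracketed.

Conversely, every correctly bracketed word on $[p,q-1]$ is realized by an $(s,p,q)$-path. The empty word gives the arc $(s,q)$. Otherwise take $k=p$ if $p$ carries a dot, and let $k$ be the position of the matching bracket if $p$ carries an opening bracket. Join pieces as in Proposition 3.2(ii), built recursively from the words on $[p+1,k-1]$ and $[k+1,q-1]$. Then $u_p=1$ if $k=p$, and $u_p=2$, $u_k=0$ if $k>p$. Adding $(n,1)$ to the resulting $(1,2,n)$-path gives a tour with the prescribed word.

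It therefore suffices to find a cheapest correctly bracketed word. This is a shortest path problem in an acyclic graph on the $O(n^2)$ pairs $(v,d_v)$, each with at most three successors. ∎

**4.2 $\mathcal A\ge\mathcal C$, $\mathcal B\ge\mathcal C$.** This includes Supnick's case $\mathcal A\ge\mathcal B\ge\mathcal C$ [13].

**Proposition 4.2.** *If $\mathcal A\ge\mathcal C$ and $\mathcal B\ge\mathcal C$, some optimal tour contains $(1,n)$ and the edges $(p,q-1)$, $(p+1,q)$ for all $p,q$ with $p+q=n+1$ and $q-p\ge4$. There is one such tour for odd $n$, and there are two for even $n$.*

*Proof.* If $i<j<x<k<l$, adding the inequalities $\mathcal A\ge\mathcal C$ for $(i,j,x,k)$ and $(j,x,k,l)$ gives $\mathcal A\ge\mathcal B$ for $(i,j,k,l)$.

Take the tour of Proposition 3.1, and suppose it has edges $(i,j)$ and $(k,l)$ with $i<j<k<l$. The 2-opt move replaces $\mathcal A$ by $\mathcal C$ if they have opposite directions, and by $\mathcal B$ otherwise. By (1) and the choice of the tour, *any two such edges have the same direction and satisfy $k=j+1$.*

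Consider a $[p,q]$-path in the tour or its reverse, with $q-p\ge4$, first arc $(p,a)$ and last arc $(b,q)$. Suppose that $a<q-1$. Proposition 3.2(ii) gives $b>a$, so $b=a+1$. Since $q-p\ge4$, we have $a>p+1$ or $b<q-1$. In the first case, the subpath from $a$ to $p+1$ has a decreasing arc entirely below $(b,q)$. In the second, the subpath from $q-1$ to $b$ has a decreasing arc entirely above $(p,a)$. Both are impossible.

So $a=q-1$, and the path consists of $(p,q-1)$, a reversed $[p+1,q-1]$-path, and $(p+1,q)$. Start from $[1,n]$ and repeat. What remains is a path with fixed ends on three cities if $n$ is odd, and on four if $n$ is even. ∎

**4.3 $\mathcal A\le\mathcal C$, $\mathcal B\le\mathcal C$.** This includes $\mathcal B\le\mathcal A\le\mathcal C$ and Supnick's case $\mathcal A\le\mathcal B\le\mathcal C$ [13].

**Proposition 4.3.** *If $\mathcal A\le\mathcal C$ and $\mathcal B\le\mathcal C$, the tour $\langle1,3,5,\dots,6,4,2,1\rangle$ is optimal.*

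*Proof.* By Section 2.1 there is an optimal pyramidal tour. Choose one with the largest $\Phi$. Suppose one of its two increasing paths contains $j$ and $j+1$, where $2\le j\le n-2$. The other has an edge $(i,l)$ with $i<j$ and $l>j+1$. Replacing $(j,j+1)$ and $(i,l)$ by $(i,j+1)$ and $(j,l)$ gives a pyramidal tour that is no longer and has larger $\Phi$. Hence the cities $2,\dots,n-1$ alternate between the two paths. ∎

**4.4 $\mathcal A\ge\mathcal C$, $\mathcal B\le\mathcal C$.** Section 2.3 applies, and it gives a single tour for odd $n$.

**Proposition 4.4.** *If $\mathcal B\le\mathcal C\le\mathcal A$ and $n=2m$, the tour $T_1$ is optimal.*

*Proof.* For $1\le a<m<b<2m$, let $\delta_{ab}\ge0$ be the value of $\mathcal C-\mathcal B$ at $(a,a+1,b,b+1)$. For $2\le r\le m$ we have $c(G)-c(T_r)=\delta_{r-1,r+m-1}$. The sum of all $\delta_{ab}$ telescopes to $\mathcal C-\mathcal B$ at $(1,m,m+1,2m)$. This is at most $\mathcal A-\mathcal B$ at the same quadruple, which equals $c(G)-c(T_1)$. Hence $c(T_1)\le c(T_r)$. ∎

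**4.5 $\mathcal A=\mathcal B$ or $\mathcal A=\mathcal C$.** Subtracting $w_i+w_j$ from each $c_{ij}$ changes all tour lengths equally and preserves the differences between $\mathcal A,\mathcal B,\mathcal C$.

**Proposition 4.5.** *If $\mathcal A=\mathcal B$, the length of a tour depends only on whether it uses the edge $(1,n)$. If $\mathcal A=\mathcal C$, the tour $\langle1,2,\dots,n,1\rangle$ is optimal.*

*Proof.* Let $\mathcal A=\mathcal B$, and choose $w$ so that $c_{1j}=0$ for all $j>1$. The quadruples $(1,j,k,l)$ show that for $2\le j<l$ the entry $c_{jl}=a_l$ depends only on $l$. The quadruples $(2,j,k,n)$ give $a_3=\dots=a_{n-1}$. So a tour has length $(n-3)a_3+a_n$ if it uses $(1,n)$, and $(n-4)a_3+2a_n$ otherwise.

Let $\mathcal A=\mathcal C$, and renumber any five cities $1,\dots,5$ in increasing order. Since a 5-cycle is odd, we can choose $w$ so that $c_{12},c_{23},c_{34},c_{45},c_{15}$ vanish. The five equations $\mathcal A=\mathcal C$ then say that the other five distances vanish. Thus $\mathcal A=\mathcal B=\mathcal C$ for every quadruple, and Section 2.2 applies. ∎

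**4.6 $\mathcal A\ge\mathcal B$, $\mathcal A\ge\mathcal C$.** Hardness is due to [7, 12]. The following version of their reduction covers all three hard entries; compare [6, Theorem 3.1].

**Proposition 4.6.** *The TSP is NP-hard for matrices with $\mathcal A\ge\mathcal B$ and $\mathcal A\ge\mathcal C$.*

*Proof.* Take a bipartite graph with classes $[1,m]$ and $[m+1,2m]$. For $i<j$ put $c_{ij}=m+1-j$ if $j\le m$, and $c_{ij}=i-m$ if $i>m$. Between the classes put $c_{ij}=0$ on edges and $c_{ij}=1$ on non-edges. A tour of length $0$ exists exactly when the graph is Hamiltonian, which is NP-hard to decide [9].

Let $i<j<k<l$. If $k\le m$, then $c_{ij}$ exceeds $c_{ik}=c_{jk}$ by at least $1$, while $c_{il},c_{jl},c_{kl}$ differ by at most $1$. So both conditions hold. The case $j>m$ is symmetric. If $j\le m<k$, then $\mathcal A\ge2\ge\max\{\mathcal B,\mathcal C\}$. ∎

## 5 Conclusions

The proof of Theorem 1.1 uses the condition $\mathcal B\ge\mathcal C$ once, to exclude crossings between arcs of opposite directions. The structure of the tour and the dynamic program both follow from splitting a path at its first arc. A second use of the condition gives the bound $O(n^3)$. We do not know whether $O(n^2)$ is possible. The condition $\mathcal B\le\mathcal C$ on its own, and the neighborhoods that [5] obtains from further conditions with a parameter $h$, are not treated here.
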